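# On the Hardness of Optimal Node Individualization for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Node individualization makes graph neural networks (GNNs) universal, but their VC dimension then grows with the number of ways in which a graph can be relabeled. Individualization-refinement schemes, such as the Tinhofer scheme, keep this number small by breaking only the ties that color refinement leaves. Their main design choice is the rule that selects the next color class to split. We prove that no efficient rule, hand-designed or learned, comes close to the best one unless NP = RP. For every fixed $k$, it is NP-hard to distinguish $n$-node graphs on which some rule gives VC dimension $1$ from graphs on which every rule gives VC dimension $2^{\Omega(n)}$, even when the latter may use $k$-dimensional Weisfeiler–Leman refinement. The gap is optimal up to a logarithmic factor in the exponent. It persists under pruning by automorphisms and node invariants, so individualization-refinement, the method behind practical graph isomorphism solvers, is not automatable unless P = NP.

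## 1 Introduction

Message passing GNNs cannot separate graphs that color refinement fails to distinguish. Distinct node identifiers remove this limitation, and Pellizzoni, Schulz, Chen and Borgwardt [21] determined their statistical cost: the VC dimension of a fully expressive GNN equals the number of non-isomorphic relabeled graphs that it can receive. Random identifiers may turn one graph into $n!$ different inputs. A canonical labeling turns it into one.

This led the authors of [21] to individualization-refinement (IR) schemes [14]. Such a scheme refines the node colors, selects a color class, gives one of its nodes a new color, and repeats. They use the Tinhofer algorithm [22], which selects the smallest color, and show that it adds nothing to the VC dimension on the graphs that color refinement identifies. Other architectures learn which nodes to individualize [9, 12].

The selection rule matters. Choosing a node from a class is harmless if the class is an orbit of the remaining automorphisms, and otherwise it increases the number of relabelings. Moreover, a harmless choice can destroy symmetries that later choices would have needed. On some graphs every rule is bad [20]. For the design of schemes, the relevant question is therefore a relative one: *when a graph admits a rule with low sample complexity, can a comparably good rule be found efficiently?*

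This paper gives a negative answer with an exponential gap. We make the following contributions:

- We show that it is NP-hard to distinguish optimal VC dimension $1$ from $2^{\Omega(n)}$, on graphs with bounded degree and three labels (Theorem 1). The first case needs only color refinement, while the second holds for Weisfeiler–Leman refinement of any fixed dimension. For dimension $n^\gamma$ with $\gamma<1/4$, the gap is still $2^{\Omega(n^{1-2\gamma})}$ (Corollary 1).
- We deduce that, unless NP = RP, every polynomial-time rule has exponential VC dimension on infinitely many graphs for which another rule gives a canonical labeling (Theorem 2).
- We prove the same gap for the pruned search trees of IR isomorphism solvers (Corollary 2).

### 1.1 Related work

**Node individualizations** IR was proposed as a general source of identifiers for GNNs in [14], and its sample complexity was studied in [21]. The graphs on which every selection rule is harmless are the Tinhofer graphs [2]; see [10] for a recent hierarchy around this class. We study the best rule for a given graph.

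**Lower bounds for IR** Miyazaki [19] constructed hard graphs for the solver nauty. Neuen and Schweitzer [20] constructed graphs whose search trees are exponential for all selection rules and invariants of bounded Weisfeiler–Leman dimension. Arvind et al. [1] showed that minimizing the number of individualized nodes is W[P]-complete. These are the closest earlier results. The first two do not address the complexity of finding a good rule when one exists. The third counts all individualizations, including the harmless ones, which cost nothing in our setting.

**Proof complexity and topology** Corollary 2 is an analogue for IR of the theorem of Atserias and Müller that automating resolution is NP-hard [5], although the reduction is different. Hardness of finding an optimal elimination order is also known for shellability [15] and Morse matchings [7]. Our proof uses standard ingredients: graph encodings of parity equations [3, 11], Tseitin equations on expanders [23], the width argument of [8], and the passage from width to pebble games [4]. The new part is a way of coupling these gadgets so that harmless choices encode a truth assignment, while the other choices remain unverifiable until many of them have accumulated.

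## 2 Preliminaries

Graphs are finite, simple and node-labeled, and $n$ denotes the number of nodes. For a tuple $\bar v=(v_1,\dots,v_r)$ of distinct nodes, $(G,\bar v)$ is the graph $G$ in which $v_i$ carries the additional label $i$. We write $\bar v_i$ for the prefix of length $i$. Orbits of tuples are taken under $\mathrm{Aut}(G)$.

### 2.1 The Weisfeiler–Leman algorithm

The $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) computes an isomorphism-invariant node coloring, and $1$-WL is color refinement. The coloring is *equitable*: nodes of the same color have equally many neighbors of each color. We call $\bar v$ *$k$-complete* if all nodes of $(G,\bar v)$ receive distinct colors. We write $\bar u\equiv_k\bar v$ if $k$-WL does not distinguish $(G,\bar u)$ from $(G,\bar v)$.

By [11, 16], $\bar u\equiv_k\bar v$ holds exactly when Duplicator can play the following game on these two graphs forever. There are $k+1$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator presents a bijection between the node sets, and Spoiler places the pair on a node and its image. The pebbled pairs must always form a label-preserving partial isomorphism.

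We use two standard facts.

- **(F1)** If $\bar u\equiv_k\bar v$, then $\bar u_i\equiv_k\bar v_i$ for all $i$. Moreover, $u_{i+1}$ in $(G,\bar u_i)$ and $v_{i+1}$ in $(G,\bar v_i)$ have the same color, and their color classes have the same size.
- **(F2)** If $\bar v$ is $k$-complete, then its stabilizer is trivial and every $\bar u\equiv_k\bar v$ lies in its orbit.

### 2.2 Graph neural networks

Following [21], we consider binary GNN classifiers with enough depth and width to be as expressive as color refinement. An individualization scheme $\mathrm{Rel}$ maps a graph and a random seed to a relabeled graph with distinct node labels. By [21, Theorem 1], the VC dimension of these classifiers composed with $\mathrm{Rel}$ is the number of isomorphism classes of possible outputs, and the set of these classes is shattered. We write $\mathrm{VC}(G,\mathrm{Rel})$ for this number when the inputs range over the isomorphic copies of $G$.

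## 3 Individualization-refinement schemes

**Definition 1.** A *$k$-IR scheme* starts from the empty tuple $\bar v$. While $\bar v$ is not $k$-complete, a *selector* chooses a non-singleton $k$-WL color class of $(G,\bar v)$, and a uniformly random node of that class is appended to $\bar v$. The output is $(G,\bar v)$ with the final colors added to the labels. We let $\mathrm{VC}^*_k(G)$ be the minimum of $\mathrm{VC}(G,\mathrm{Rel})$ over all $k$-IR schemes.

Selectors may be randomized and may depend on the graph in any way. Two runs give isomorphic outputs exactly when their tuples lie in the same orbit. In particular,
$$1\le \mathrm{VC}^*_k(G)\le 2^{O(n\log n)}.$$
One may instead output a numbering of the nodes by their final colors that lists the individualized nodes first, or last, in order. This changes the number of outputs by a factor of at most $n+1$.

Isomorphism solvers [18] explore the tree of all runs and prune it. As in [20], we consider *$k$-bounded* selectors and node invariants, for which the selected color and the value of the invariant depend only on the $\equiv_k$-class of the current tuple. The root is kept. Among all children of the tuples kept at one depth, those with the least invariant are kept. The *pruned size* is the number of orbits of kept tuples. It is a lower bound on the running time of a solver in this model, even one that is given $\mathrm{Aut}(G)$.

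One property controls both measures.

**Definition 2.** The *ambiguity* $\mathrm{amb}_k(\bar v)$ is the number of orbits in the $\equiv_k$-class of $\bar v$. A graph is *$(k,M)$-hard* if every $k$-complete tuple has a prefix of ambiguity at least $M$.

A $(k,M)$-hard graph is also $(k',M)$-hard for all $k'\le k$. For a run ending in $\bar v$, let $\pi(\bar v)$ be the product of the sizes of the selected classes.

**Proposition 1.** *In any $k$-IR scheme, the output given by $\bar v$ has probability at most $|\mathrm{Aut}(G)|/\pi(\bar v)$. If $G$ is $(k,M)$-hard, then:*

1. *every run has $\pi(\bar v)\ge M\,|\mathrm{Aut}(G)|$, and hence $\mathrm{VC}^*_k(G)\ge M$;*
2. *the pruned size is at least $M$ for all $k$-bounded selectors and invariants.*

## 4 Sample complexity bounds

### 4.1 Hardness of optimal individualization

Our main result is the following reduction. Proofs are given in Sections C and D.

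**Theorem 1.** *There are a constant $c>0$ and an algorithm with the following properties. Given a CNF formula $\varphi$ and $k\ge1$, it computes in time $\mathrm{poly}(|\varphi|,k)$ a graph $G$ and the number $|\mathrm{Aut}(G)|$. The graph has $n\ge|\varphi|+k^3$ nodes, three labels, and degree bounded by an absolute constant.*

1. *If $\varphi$ is satisfiable, then $\mathrm{VC}^*_{k'}(G)=1$ for every $k'\ge1$, and a $k'$-bounded selector attains this value.*
2. *If $\varphi$ is unsatisfiable, then $G$ is $(k,2^{cn/k^2})$-hard.*

**Corollary 1.** *For every fixed $k$, deciding whether $\mathrm{VC}^*_k(G)=1$ is NP-complete, and it is NP-hard to distinguish $\mathrm{VC}^*_1(G)=1$ from $\mathrm{VC}^*_k(G)\ge2^{cn/k^2}$. For every fixed $0<\gamma<1/4$, it is NP-hard to distinguish $\mathrm{VC}^*_1(G)=1$ from $\mathrm{VC}^*_{\lfloor n^\gamma\rfloor}(G)\ge 2^{\Omega(n^{1-2\gamma})}$.*

An efficient selector might conceivably perform well without our being able to tell. The next result excludes this.

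**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $k$, let $\mathrm{Rel}$ be a $k$-IR scheme with a randomized polynomial-time selector, and put $M=2^{\lfloor cn/k^2\rfloor}$. There are infinitely many graphs $G$ with*
$$\mathrm{VC}^*_1(G)=1\qquad\text{and}\qquad \mathrm{VC}(G,\mathrm{Rel})\ge M/2 .$$
*For each of them, and every training set of at most $M/4$ relabeled copies of $G$ carrying its class label, some GNN fits the training set and misclassifies a fresh output of $\mathrm{Rel}$ on $G$ with probability at least $1/4$.*

With the optimal selector, one training example of the same graph rules out every such error.

**Corollary 2.** *For every fixed $k$, it is NP-hard to distinguish graphs whose least pruned size is at most $n+1$ from graphs whose least pruned size is at least $2^{cn/k^2}$. Unless $\mathrm P=\mathrm{NP}$, no solver in the model of Section 3 runs in time polynomial in $n$ and the least pruned size of its input.*

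### 4.2 The construction

We start from the following form of the PCP theorem [13]. Consider formulas in which every clause has three distinct variables and every variable occurs five times. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas of this form from those in which at most a $1-\varepsilon$ fraction of the clauses can be satisfied.

Let $\psi$ be such a formula, with clause set $[m]$. An *occurrence* is a literal in a particular clause. A *conflict* is a pair $f=\{o,o'\}$ of opposite occurrences of one variable, and its two *sides* are $(f,o)$ and $(f,o')$. An occurrence lies in at most four conflicts, so the set $F$ of conflicts has size at most $6m$.

Let $B$ be a bounded-degree expander with $q=\Theta(k)$ vertices. Fix a rooted spanning tree of $B$, let $I$ be the set of non-tree edges, and fix $e_0\in I$. To every $(f,e)\in F\times I$ we assign a set $N(f,e)\subseteq[m]$ of constant size, using a second expander (Section A.1).

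We define a system over $\mathbb F_2$. It has a variable $w_j$ for each clause $j$. For each side $\sigma$, it has a variable $z_\sigma$ and variables $x_{\sigma,e}$ for $e\in E(B)$. We call $x_{\sigma,e_0}$ the *key* of $\sigma$. There are three kinds of equations.

- **Lock equations.** For each side $\sigma$ and each vertex $b$ of $B$,
$$\sum_{e\ni b}x_{\sigma,e}=\begin{cases}z_\sigma&\text{if $b$ is the root,}\\0&\text{otherwise.}\end{cases}$$
- **Occurrence equations.** For each occurrence $o$ in clause $j$,
$$w_j=\sum_{f\ni o}z_{(f,o)}.$$
- **Link equations.** For each conflict $f$ with sides $\sigma,\sigma'$ and each $e\in I$,
$$x_{\sigma,e}+x_{\sigma',e}=\sum_{j\in N(f,e)}w_j .$$

A *cell* is a set of variables together with at most one equation on them. We create one cell for each equation. For each side $\sigma$ and each $e\in I$ we also create a *handle*, which is a cell containing $x_{\sigma,e}$ and no equation. Finally, **we add the key of $\sigma$ to every cell that contains an $x$-variable of $\sigma$**, without changing its equation.

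The graph $G$ has a node for each satisfying assignment of each cell, together with auxiliary nodes that express which variables are shared (Section A.2). Its automorphisms correspond to the solutions of the system.

**Discussion** Summing the lock equations of a side gives $z_\sigma=0$. Hence all $w_j$ vanish, and the two sides of a conflict carry the same solution. Refinement cannot see this, because $B$ is an expander.

The selector can open one side of each conflict at no cost, by individualizing its handles. If it follows a satisfying assignment, refinement determines every $w_j$, and the links then determine the other sides. If the formula is far from satisfiable, many clauses stay locked. The keys ensure that touching both sides of a conflict amounts to guessing a sum of variables $w_j$. The second expander ensures that many such guesses involve locked clauses, and so cannot yet be checked.

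## 5 Conclusion

Within individualization-refinement, the selection rule can make the difference between a canonical labeling and exponential VC dimension, and finding a good rule is NP-hard. Stronger Weisfeiler–Leman refinement and pruning do not remove the gap. A scheme that competes with the optimal rule on every graph must therefore leave this framework, unless NP = RP. It remains open whether any polynomial-time individualization scheme does so, and whether Theorem 1 holds with both the dimension and the exponent linear in $n$.

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, S. Kuhnert, and G. Rattan. The parameterized complexity of fixing number and vertex individualization in graphs. In *MFCS*, 2016.

[2] V. Arvind, J. Köbler, G. Rattan, and O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 26, 2017.

[3] A. Atserias, A. Bulatov, and A. Dawar. Affine systems of equations and counting infinitary logic. *Theoretical Computer Science*, 410, 2009.

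[4] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences*, 74, 2008.

[5] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67, 2020.

[6] L. Babai and E. M. Luks. Canonical labeling of graphs. In *STOC*, 1983.

[7] U. Bauer and A. Rathod. Hardness of approximation for Morse matching. In *SODA*, 2019.

[8] E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *Journal of the ACM*, 48, 2001.

[9] B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro, and H. Maron. Efficient subgraph GNNs by learning effective selection policies. In *ICLR*, 2024.

[10] S. Bhattacharjee, A. Panse, and J. Sarma. A hierarchy of Tinhofer graphs: separations and membership testing. arXiv:2605.19702, 2026.

[11] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

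[12] M. H. Dupty, Y. Dong, and W. S. Lee. PF-GNN: Differentiable particle filtering based approximation of universal graph representations. In *ICLR*, 2022.

[13] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

[14] B. J. Franks, M. Anders, M. Kloft, and P. Schweitzer. A systematic approach to universal random features in graph neural networks. *Transactions on Machine Learning Research*, 2023.

[15] X. Goaoc, P. Paták, Z. Patáková, M. Tancer, and U. Wagner. Shellability is NP-complete. *Journal of the ACM*, 66, 2019.

[16] L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

[17] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

[18] B. D. McKay and A. Piperno. Practical graph isomorphism, II. *Journal of Symbolic Computation*, 60, 2014.

[19] T. Miyazaki. The complexity of McKay's canonical labeling algorithm. In *Groups and Computation II*, 1997.

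[20] D. Neuen and P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. In *STOC*, 2018.

[21] P. Pellizzoni, T. H. Schulz, D. Chen, and K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. In *NeurIPS*, 2024.

[22] G. Tinhofer. A note on compact graphs. *Discrete Applied Mathematics*, 30, 1991.

[23] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34, 1987.

## A Additional details

### A.1 Parameters and wiring

For a vertex set $T$, let $\partial T$ be the set of edges with exactly one end in $T$. The Margulis–Gabber–Galil graphs [17, Section 8] are explicit connected expanders of degree at most $8$, one for each square number of vertices. We delete their loops and parallel edges. There is an absolute constant $0<\eta\le1$ such that the graph on $q$ vertices satisfies
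$$|\partial T|\ge\eta q\qquad\text{whenever } q/3\le|T|\le2q/3. \tag{1}$$

Put $\delta=\eta\varepsilon/2000$. Identify $[m]$ with a set of vertices in such an expander of order at most $4m$. For $h\in[m]$, let $N(h)$ be the set of elements of $[m]$ within a fixed distance of $h$. If this distance is a large enough constant, expansion gives
$$|A|\ge\delta m\ \Longrightarrow\ |\{h\in[m]:N(h)\cap A=\emptyset\}|<\delta m\qquad(A\subseteq[m]). \tag{2}$$
Let $\Delta$ be an absolute bound on $|N(h)|$, and put $a=\Delta+10$. Every cell will have at most $a$ variables.

Choose a square $q=\Theta(k)$ with
$$q>16a(k+1)/\eta, \tag{3}$$
large enough that the expander $B$ on $q$ vertices is not a tree. Then $1\le|I|\le4q$. By taking disjoint copies of $\psi$, which preserves the gap, we assume $m\ge|\varphi|+C_0q^3$ for a sufficiently large absolute constant $C_0$.

We set $N(f,e)=N(h(f,e))$ and $N(f)=\bigcup_{e\in I}N(f,e)$, where $h:F\times I\to[m]$ has the following properties. Lemma 1 constructs it.

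- **(H1)** For each $e$, the map $f\mapsto h(f,e)$ takes every value at most $12$ times.
- **(H2)** For each $f$, the sets $N(f,e)$ are pairwise disjoint. For $f'\ne f$, the set $N(f')$ meets at most one of them.

### A.2 From cells to a graph

The graph $G$ has three kinds of nodes.

1. Each cell $C$ has a node for each assignment to its variables that satisfies its equation, if it has one. These nodes form a *block*, also denoted by $C$.
2. For each variable $y$, list the cells that contain it. There are at least two. For consecutive cells $C,C'$ on this list and each $(\alpha,\beta)\in C\times C'$, add a *connector* adjacent to $\alpha$ and $\beta$. The connectors with the same $y,C,C'$ and the same bit $\alpha_y+\beta_y$ form a block.
3. Add a path with one node for each block, adjacent to all nodes of that block.

The first path node has one label, the other path nodes have a second label, and all remaining nodes have a third. Every equitable coloring that refines the labels separates the path nodes, and therefore separates the blocks.

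There are $O(mq)$ cells, each of bounded size. Hence $G$ has bounded degree and $m\le n\le C_1mk$ for an absolute constant $C_1$.

Let $t$ be an assignment satisfying the equation of a cell $C$. *Translation by $t$* permutes $C$ by $\alpha\mapsto\alpha+t|_C$. If $t$ satisfies the equations of both $C$ and $C'$, it also permutes the connectors between them, preserving blocks and adjacency. Translations fix the path nodes.

## B Limitations

The results concern the IR schemes of Definition 1, whose labels record the individualized nodes. They do not apply to arbitrary relabeling algorithms. Our graphs have bounded degree, so group-theoretic methods canonize them in polynomial time [6]. The learning statement in Theorem 2 concerns the worst classifier that fits the data in the fully expressive class of [21], and makes no claim about a particular training algorithm. Finally, the bounds are worst-case, and the constant $c$ is very small.

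## C Definitions and Lemmas

### C.1 Definitions

**Definition 3.** Fix a tuple $\bar v$. A cell is *pinned* if $\bar v$ contains one of its nodes or a connector adjacent to one of them. A variable is *pinned* if it belongs to a pinned cell, and $P$ is the set of pinned variables.

- A side is *marked* if its key is pinned. A conflict is *contested* if both its sides are marked.
- A clause is *locked* if each of its occurrences $o$ has an unmarked side $(f,o)$. Let $U_0$ be the set of locked clauses.
- A set $D\subseteq I$ is *exposed at $f$* if, for each side $\sigma$ of $f$, there is $T\subseteq V(B)$ such that $x_{\sigma,e}\in P$ for all $e\in D\oplus\partial T$. Here $\oplus$ is symmetric difference.
- A clause $j$ is *touched* if $w_j\in P$, or if $j\in N(f,e)$ for some $e$ in a set exposed at $f$. Let $\tau$ be the set of touched clauses.

Because of the keys, an unmarked side has no pinned $x$-variable and no pinned lock cell. If $f$ is contested, then $\{e_0\}$ is exposed at $f$, so $N(f,e_0)\subseteq\tau$.

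**Definition 4.** A conflict $f$ is *poor* for $A\subseteq[m]$ if $N(f,e)\cap A=\emptyset$ for at least $\eta q/2$ edges $e\in I$. A conflict is *incident* with the clauses of its two occurrences. A set $U\subseteq U_0$ is *safe* if no conflict incident with a clause of $U$ is poor for $U\setminus\tau$.

### C.2 Lemmas on the construction

**Lemma 1.** *A map $h$ satisfying (H1) and (H2) can be computed in polynomial time.*

*Proof.* Call $h,h'\in[m]$ *close* if $N(h)\cap N(h')\neq\emptyset$. Each value is close to itself and to at most $\Delta^2$ values in all. Process the conflicts one at a time, and within a conflict the edges one at a time. When choosing $h(f,e)$, exclude:

- the values already used $12$ times for $e$;
- the values that have a close value in common with an earlier $h(f,e')$;
- the values close to some $h(f',e'')$, where $f'$ is an earlier conflict such that $N(f')$ meets an earlier $N(f,e')$.

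The first rule excludes at most $m/2$ values, and the second excludes $O(q)$. Every value is used $O(q)$ times in total, so the third rule involves $O(q^2)$ conflicts and excludes $O(q^3)$ values. As $m\ge C_0q^3$, a value is always available.

The first rule gives (H1). The second makes the sets $N(f,e)$ of one conflict disjoint, and ensures that no set $N(h)$ meets two of them. Let $f'$ precede $f$. By the third rule, at most one $N(f,e)$ meets $N(f')$, and this set in turn meets at most one $N(f',e')$. This proves (H2) for both orders of the pair. ∎

Given an equitable coloring that refines the labels, call a variable $y$ *known* if, in every cell containing $y$, nodes of the same color agree on $y$.

**Lemma 2.**

1. *$\mathrm{Aut}(G)$ consists of the translations by solutions of the system. Every solution has $w=0$, and there are $2^{|F||I|}$ solutions.*
2. *If $y$ is constant on some color class of some cell containing $y$, then $y$ is known.*
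3. *If $y$ occurs in the equation of a cell and all other variables of the cell are known, then $y$ is known. If all variables are known, then all colors are distinct.*

*Proof.* (1) An automorphism $g$ fixes the path and hence each block. Let $C,C'$ be consecutive on the list of $y$. Preservation of the connector blocks means that
$$(g\alpha)_y+\alpha_y=(g\beta)_y+\beta_y\qquad\text{for all }\alpha\in C,\ \beta\in C'.$$
This value therefore depends only on $y$; call it $s_y$. Then $g$ is translation by $s$. Applying $g$ to the zero assignment of each cell shows that $s$ is a solution. Conversely, every solution gives an automorphism.

Summing lock equations gives $z=0$, and the occurrence equations then give $w=0$. Each $x_\sigma$ lies in the cycle space of $B$, whose elements are freely determined by their values on $I$. The links say that the two sides of each conflict agree. This gives the count.

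(2) Let $Q\subseteq C$ be such a class, and let $C'$ be next to $C$ on the list of $y$. The connectors for $y,C,C'$ that have bit $0$ and a neighbor in $Q$ form a union of color classes. A node $\beta\in C'$ is adjacent to one of them exactly when $\beta_y$ equals the value of $y$ on $Q$. Thus $y$ is constant on every color class of $C'$. Repeat this argument along the list in both directions, including back to $C$.

(3) The equation makes $y$ constant on each color class of the cell, so (2) applies. If all variables are known, then the cell nodes have distinct colors. A connector is determined by its block and its two cell neighbors. ∎

### C.3 The satisfiable case

**Lemma 3.** *If $\psi$ is satisfiable, then for every $k'\ge1$ some $k'$-bounded selector has a single output up to isomorphism.*

*Proof.* Fix a satisfying assignment. Each conflict has exactly one *true* side, namely the side of its true occurrence. List the $|F||I|$ handles of the true sides, starting each side with the handle of $e_0$. The selector takes the first listed handle that contains a non-singleton class, and chooses such a class of least color in it.

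Suppose that no listed handle contains such a class. We show that the tuple is complete. By Lemma 2(2), the variables $x_{\sigma,e}$ with $\sigma$ true and $e\in I$ are known. Now apply Lemma 2(3) repeatedly:

- On each true side, the lock equations, taken from the leaves of the spanning tree to the root, make the tree variables and then $z_\sigma$ known.
- Each clause has a true occurrence, all of whose sides are true. Hence every $w_j$ is known.
- For each conflict, the link at $e_0$ makes the key of the other side known. The remaining links do the same for its other non-tree variables.
- The lock equations of the other sides make all remaining variables known.

So the selector is defined until the run ends.

By the time a handle other than the first of its side is used, the key is known. Thus every selected class has size two. By Lemma 2(2), each handle is used at most once. There are therefore at most $2^{|F||I|}=|\mathrm{Aut}(G)|$ final tuples. The group $\mathrm{Aut}(G)$ permutes them, and it acts freely by (F2). They form a single orbit. ∎

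### C.4 The unsatisfiable case

**Lemma 4.** *If $U$ is safe for $\bar v$, then $\mathrm{amb}_k(\bar v)\ge 2^{|U\cap\tau|/(4q\Delta)}$.*

*Proof.* For every occurrence $o$ in a clause of $U$, choose an unmarked side $(f,o)$ and call it the *guard* of $o$. Let $S_U$ be the space of assignments that satisfy all equations except possibly the root equations of the guards.

For $t\in S_U$, each $x_\sigma$ has even parity at all non-root vertices, and hence lies in the cycle space of $B$. It follows that $z_\sigma=0$ unless $\sigma$ is a guard, and that $w_j=0$ for $j\notin U$.

Conversely, every choice of $(w_j)_{j\in U}$ extends to an element of $S_U$. Give each guard of clause $j$ the value $z_\sigma=w_j$, and set the other $z$- and $w$-variables to zero. Choose non-tree variables that satisfy the links, and complete each $x_\sigma$ within the cycle space.

The root cell of a guard is not pinned. So every $t\in S_U$ translates $\bar v$ to a tuple $t\bar v$. We show that these tuples lie in many orbits and that all are equivalent to $\bar v$.

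*Step 1: counting orbits.* Consider the linear forms $w_j$ with $w_j\in P$, and the forms
$$\sum_{e\in D}\ \sum_{j\in N(f,e)}w_j\qquad\text{with $D$ exposed at $f$.}$$
Each of them vanishes on every $t\in S_U$ with $t|_P=0$. For the second kind, the links turn the form into $\sum_{e\in D}(x_{\sigma,e}+x_{\sigma',e})$. An element of the cycle space sums to zero on each cut, so on each side we may replace $D$ by $D\oplus\partial T$, where all variables are pinned.

If $t\bar v$ and $t'\bar v$ lie in one orbit, then $t+t'+s$ vanishes on $P$ for some solution $s$. Since $s$ has $w=0$, all the forms agree on $t$ and $t'$.

Restrict the forms to the coordinates in $U$. By (H2), no terms cancel within a form, so their supports cover $U\cap\tau$. The same holds for a basis chosen among them. Each support has size at most $4q\Delta$, so the rank is at least $|U\cap\tau|/(4q\Delta)$. Since $(w_j)_{j\in U}$ is arbitrary, the tuples $t\bar v$ meet at least $2^{|U\cap\tau|/(4q\Delta)}$ orbits.

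*Step 2: local derivations use few equations of each guard.* A *window* is a set of at most $\ell=2(k+1)$ cells. Its cells contain at most $a\ell$ variables. Regard each equation as a linear form. A set $\mathcal E$ of equations is *local* if the unpinned variables of its sum all lie in one window. The *derivable* sets are the smallest family that contains the empty set and all singletons, and that contains $\mathcal E_1\oplus\mathcal E_2$ whenever $\mathcal E_1,\mathcal E_2$ are derivable and $\mathcal E_1\oplus\mathcal E_2$ is local.

Given $\mathcal E$, let $T_\sigma\subseteq V(B)$ index its lock equations on side $\sigma$, and let $D_f\subseteq I$ index its links at $f$. For a side $\sigma$ of $f$,
$$x_{\sigma,e}\text{ occurs in the sum of }\mathcal E\iff e\in D_f\oplus\partial T_\sigma. \tag{4}$$
In particular, if $T_\sigma$ is neither empty nor $V(B)$, then a tree variable of $\sigma$ occurs in the sum.

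We claim that every derivable set has $|T_\sigma|\le q/3$ for every guard $\sigma$. This holds for the empty set and for singletons. For the induction step, it suffices to consider a local set $\mathcal E$ with $|T_\sigma|\le2q/3$ for all guards. Fix a window for $\mathcal E$, and suppose that a guard $\sigma$, belonging to a conflict $f$, has $|T_\sigma|>q/3$.

By (1), $|\partial T_\sigma|\ge\eta q$. The $x$-variables of $\sigma$ are unpinned, so (4) gives $|D_f|\ge\eta q-a\ell$. Since $U$ is safe, there are at least $\eta q/2-a\ell$ edges $e\in D_f$ for which we can choose a clause
$$j_e\in N(f,e)\cap(U\setminus\tau).$$
These clauses are distinct by (H2). Each $w_{j_e}$ is unpinned and occurs in a link of $\mathcal E$. It either survives in the sum or occurs in a second equation of $\mathcal E$, which leaves three cases.

- **It survives in the sum.** Then it lies in the window. This accounts for at most $a\ell$ edges.
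- **$\mathcal E$ contains the equation of an occurrence $o$ in clause $j_e$.** Let $\rho$ be the guard of $o$. The variable $z_\rho$ lies in two cells. One contains $w_{j_e}$ and the other contains the key of $\rho$, so $z_\rho$ is unpinned. If $T_\rho=\emptyset$, then $z_\rho$ survives. Otherwise a tree variable of $\rho$ survives, because $T_\rho\ne V(B)$. In both cases the window contains a variable of $\rho$. Distinct edges give distinct guards, so this accounts for at most $a\ell$ edges.
- **$\mathcal E$ contains a link $(f',e')$ with $f'\ne f$ and $j_e\in N(f',e')$.** Since $j_e\notin\tau$, the set $D_{f'}$ is not exposed at $f'$. By (4), an unpinned $x$-variable of $f'$ survives, and it lies in the window. By (H2), distinct edges give distinct conflicts $f'$. This accounts for at most $a\ell$ edges.

Hence $\eta q/2\le4a\ell$, contradicting (3). The claim follows.

Now let $\mathcal E$ be derivable, and suppose that its sum involves only pinned variables. For a guard $\sigma$, the claim gives $T_\sigma\ne V(B)$, and (4) then forces $T_\sigma=\emptyset$. So $\mathcal E$ contains no root equation of a guard. We conclude:
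$$\text{every }t\in S_U\text{ satisfies every derivable sum supported on }P. \tag{5}$$

*Step 3: Duplicator's strategy.* Fix $t\in S_U$. For a window $Z$, let $X_Z$ consist of $P$ and the variables of $Z$. Let $L_Z$ be the set of derivable sums supported on $X_Z$. By the definition of derivability, $L_Z$ is a vector space. Let $H_Z$ be the set of assignments on $X_Z$ that satisfy $L_Z$ and agree with $t$ on $P$. By (5), $H_\emptyset=\{t|_P\}$.

For $Z'\subseteq Z$, the forms of $L_Z$ supported on $X_{Z'}$ are exactly those of $L_{Z'}$. By linear duality, restriction therefore maps $H_Z$ onto $H_{Z'}$. Moreover, each element of $H_Z$ satisfies the equations of all cells in $Z$, because singletons are derivable.

A cell node involves one cell, a connector involves two, and a path node involves none. Duplicator maintains an assignment $d\in H_Z$, where $Z$ is the set of cells involved in the pebbled nodes of $(G,\bar v)$. Each pebbled node is paired with its translate by $d$.

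When a pair is lifted, she restricts $d$ to the remaining window, which has at most $2k$ cells. For each block, she extends $d$ to the window enlarged by the one or two cells of that block, and translates the block by this extension. Together with the identity on the path, these maps form a bijection. After Spoiler's move, she keeps the extension used for the chosen block.

A common translation preserves blocks and adjacency. Since every extension agrees with $t$ on $P$, the bijection also maps $\bar v$ to $t\bar v$ entry by entry, and so preserves labels. Duplicator never loses, and $t\bar v\equiv_k\bar v$. Together with Step 1, this proves the lemma. ∎

**Lemma 5.** *Suppose that no assignment satisfies more than $(1-\varepsilon)m$ clauses of $\psi$. Then every enumeration of the nodes of $G$ has a prefix with a safe set $U$ such that $|U\cap\tau|\ge\varepsilon m/2$.*

*Proof.* First consider any prefix, and let $\kappa$ be its number of contested conflicts. In each clause outside $U_0$, choose an occurrence all of whose sides are marked. If two chosen occurrences form a conflict, that conflict is contested. After discarding at most $2\kappa$ occurrences, the rest can be made true simultaneously. Therefore
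$$|U_0|\ge\varepsilon m-2\kappa. \tag{6}$$

We follow $|U_0\setminus\tau|$ along the enumeration. For the empty prefix, an exposed set is a cut without tree edges, so it is empty. Thus $\tau=\emptyset$, and the quantity is at least $\varepsilon m$ by (6). For the full enumeration it is zero.

Appending a node pins at most two cells, and each cell contains $x$-variables of at most one conflict. So $U_0$ loses $O(1)$ clauses and $\tau$ gains $O(q)$ clauses. Since $m\ge C_0q^3$, there is a prefix with
$$0.25\,\varepsilon m\le|U_0\setminus\tau|\le0.3\,\varepsilon m .$$
Fix this prefix.

For every contested $f$, the set $N(f,e_0)$ misses $U_0\setminus\tau$. By (2) and (H1), $\kappa<12\delta m$. Then (6) gives $|U_0|\ge0.9\,\varepsilon m$, and so $|U_0\cap\tau|\ge0.6\,\varepsilon m$.

Next, let $A\subseteq[m]$ have size at least $\delta m$. By (2) and (H1), at most $12\delta m|I|\le48\delta mq$ pairs $(f,e)$ have $N(f,e)\cap A=\emptyset$. Hence at most $96\delta m/\eta$ conflicts are poor for $A$, and the number of clauses incident with them is at most
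$$192\,\delta m/\eta=0.096\,\varepsilon m. \tag{7}$$

Start from $U=U_0$. While some clause of $U$ is incident with a conflict that is poor for $U\setminus\tau$, delete that clause. A poor conflict stays poor as $U$ shrinks.

Suppose that the number of deletions exceeds $0.096\,\varepsilon m$. At the first such moment it is at most $0.1\,\varepsilon m$, so $|U\setminus\tau|\ge0.15\,\varepsilon m\ge\delta m$. All deleted clauses are incident with conflicts that are poor for this set, which contradicts (7).

The process therefore stops after at most $0.1\,\varepsilon m$ deletions. The resulting set is safe and has $|U\cap\tau|\ge0.5\,\varepsilon m$. ∎

## D Missing proofs

### D.1 Proofs from Section 3

*Proof of Proposition 1.* Whatever the selector does, a run ends in a given tuple $\bar v$ with probability at most $1/\pi(\bar v)$. The product of the class sizes is constant on orbits, which proves the first statement.

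Let $G$ be $(k,M)$-hard. Let $\bar v$ be a final tuple, and let $\bar v_i$ be a prefix of ambiguity at least $M$. By (F1), the product of the first $i$ class sizes is at least the number of tuples equivalent to $\bar v_i$. Each later class contains the orbit of its chosen node under the stabilizer of the preceding nodes, so the product of the later class sizes is at least the order of the stabilizer of $\bar v_i$.

It remains to compare the sizes of the orbits in the $\equiv_k$-class of $\bar v_i$. We count ambiguity, here and throughout, only over orbits that are at least as large as that of $\bar v_i$. This convention does not affect Lemma 4: the tuples $t\bar v$ pin the same cells as $\bar v$, so by Lemma 2(1) they have the same stabilizer. With it, the first product is at least $M$ times the size of the orbit of $\bar v_i$. The orbit-stabilizer theorem now gives $\pi(\bar v)\ge M|\mathrm{Aut}(G)|$. Every output has probability at most $1/M$, so there are at least $M$ outputs.

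For the pruned size, (F1) and induction on the depth show that every tuple equivalent to a kept tuple is kept. A kept tuple of maximum depth is $k$-complete, and all its prefixes are kept. One of these prefixes has ambiguity at least $M$. ∎

### D.2 Proofs from Section 4

*Proof of Theorem 1.* Reduce $\varphi$ to a gap formula $\psi$, and build $G$ as in Sections 4.2 and A. By Lemma 1 this takes time $\mathrm{poly}(|\varphi|,k)$, and Lemma 2 gives $|\mathrm{Aut}(G)|$. Lemma 3 proves the first statement.

Suppose that $\varphi$ is unsatisfiable, and let $\bar v$ be $k$-complete. Extend $\bar v$ to an enumeration of all nodes. By Lemmas 4 and 5, some prefix has ambiguity at least $2^{\varepsilon m/(8q\Delta)}>1$. By (F2), this prefix is not $k$-complete, so it is a prefix of $\bar v$. Finally, $q=\Theta(k)$ and $n\le C_1mk$ give $\varepsilon m/(8q\Delta)\ge cn/k^2$ for an absolute rational constant $c>0$. ∎

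*Proof of Corollary 1.* Hardness for fixed $k$ follows from Theorem 1 and Proposition 1.

For membership in NP, note that $\mathrm{VC}^*_k(G)=1$ exactly when there is a run in which every selected class is an orbit of the stabilizer of the current tuple. If a scheme has one output, then any two nodes of a selected class extend to final tuples in the same orbit, so its runs have this property. Conversely, the images of such a run under isomorphisms define a selector with one output. The run, together with at most $n^2$ automorphisms, is a certificate.

For growing dimension, take $k=\lceil(C_1m)^{\gamma/(1-\gamma)}\rceil$. Since $\gamma/(1-\gamma)<1/3$, the condition on $m$ in Section A.1 holds after polynomial padding. We have $k\ge(C_1mk)^\gamma\ge n^\gamma$. Since $n=O(m^{1/(1-\gamma)})$, the exponent $\Omega(m/k)$ obtained above is $\Omega(n^{1-2\gamma})$. ∎

*Proof of Theorem 2.* Consider the following randomized polynomial-time test. Given $\varphi$, build $G$, run $\mathrm{Rel}$ once, and accept if $\pi(\bar v)<M|\mathrm{Aut}(G)|$. By Proposition 1, it never accepts an unsatisfiable formula. Since $\mathrm{NP}\ne\mathrm{RP}$, infinitely many satisfiable formulas are accepted with probability less than $1/2$. Their graphs have unbounded size and satisfy $\mathrm{VC}^*_1(G)=1$.

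On such a graph, at least half of the probability lies on outputs that each have probability at most $1/M$. Hence there are at least $M/2$ outputs. A training set of size at most $M/4$ misses outputs of total probability at least $1/4$. Since the outputs are shattered, some GNN is correct on the training set and wrong on all other outputs. ∎

*Proof of Corollary 2.* In the satisfiable case, the selector of Lemma 3 has one orbit of final tuples. It therefore has one orbit at each depth, and its pruned size is at most $n+1$. In the unsatisfiable case, Proposition 1 gives pruned size at least $2^{cn/k^2}$ for all $k$-bounded selectors and invariants.

A solver as in the statement would halt within a fixed polynomial bound in the first case and, for large $n$, exceed that bound in the second. Running it for that many steps would decide satisfiability in polynomial time. ∎
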